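# Exact Mixed Equilibria of Network Congestion Games with Complementarities Are EXP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study network congestion games in which player $i$ pays the $L_{p_i}$ norm of the edge costs on her path. For all fixed rational $1<p_1<p_2$, we show that it is EXP-hard to estimate, up to a small additive constant, how likely an edge is to be used in a mixed Nash equilibrium. This holds for two players, acyclic networks and linear cost functions with coefficients given in binary. It applies to exact equilibria and to equilibria with exponentially small relative error. Deciding whether some equilibrium uses the edge is NEXP-hard. We also classify all fixed vectors of rational aggregation values. If all values are equal or at most one exceeds $1$, there is always an equilibrium with support of linear size. In every other case, with non-decreasing cost functions, exponential support can be necessary and the estimation problem is EXP-hard.

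## 1 Introduction

Users of a network rarely experience its resources in isolation. One slow component of a distributed application can make the speed of the others almost irrelevant, and applications differ in how strong this effect is.

Feldotto, Leder and Skopalik [10] capture such complementarities by letting each player of a congestion game aggregate her resource costs with her own $L_p$ norm. They show that pure Nash equilibria can disappear as soon as two players use different norms. The standard remedy is to let players randomize, since mixed equilibria always exist.

For additive costs this remedy works well. A network may contain exponentially many paths, but only the probabilities of single edges matter. Hence, equilibria have short descriptions and approximating them lies in PPAD.

We ask what remains of this picture under complementarities. A best response to a pure state is still a shortest path, so one might expect little to change. In fact, two players with linear cost functions can already be forced to carry out an exponentially long computation in every equilibrium.

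### 1.1 Related Work

Rosenthal [14] proves that additive congestion games have pure equilibria, and Fabrikant et al. [8] show that finding one is PLS-complete. Banner and Orda [4] study routing with bottleneck costs. For $L_p$-aggregation, Feldotto et al. [10] give tight existence bounds for approximate pure equilibria, together with NP- and PLS-hardness results. Takazawa [17] extends their existence results for matroids to weighted games.

Daskalakis et al. [6] place mixed equilibria of additive network congestion games in PPAD. Chan et al. [5] extend this to a general class of multilinear games. Babichenko and Rubinstein [3] show that the problem for additive congestion games is complete for PPAD $\cap$ PLS, and Anagnostides et al. [2] study it in networks with affine costs.

Much higher complexity is known when payoffs are specified by arbitrary circuits or formulas. Feigenbaum et al. [9], Schoenebeck and Vadhan [16], and Ianovski and Ong [11] prove EXP- and NEXP-hardness results for such games. We are not aware of a published bound of this kind for congestion games with $L_p$-aggregation.

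Our proofs use several known ideas. Letting one player represent many agents, and copying values through pairs of opposed agents, are standard in PPAD reductions [7]. We also use imitation games [13], crossings of paths as in [1], and the observation of [10] that different norms disagree about one expensive resource versus several cheap ones. The link between positive Taylor coefficients and positive definite kernels goes back to Schoenberg [15].

### 1.2 Our Contribution

For any two distinct rational aggregation values above $1$, we prove that estimating the usage of an edge in a mixed equilibrium is EXP-hard. Two players, acyclic networks and linear costs suffice. This rules out polynomial-time algorithms without any complexity assumption. In the same games, deciding whether some equilibrium uses a given edge is NEXP-hard.

We then determine which fixed vectors of rational aggregation values guarantee equilibria of polynomial support under non-decreasing costs. They are exactly those in which all players use the same norm or at most one player is non-additive. All other vectors lead to EXP-hardness.

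The lower bounds use costs given in binary and equilibria of exponential precision. This precision is needed. If the error may be an inverse-polynomial fraction of the largest path cost, sampling yields equilibria of polynomial support [12].

### 1.3 Model/Preliminaries

A *network congestion game with $L_p$-aggregation functions* consists of a directed graph with $m$ edges and $n$ players. Player $i$ has an aggregation value $p_i\ge1$ and chooses a simple path $S_i$ from her source $s_i$ to her sink $t_i$. Each edge has a non-decreasing cost function $c_e$ with non-negative integer values, given in binary. If $n_e(S)$ players use $e$ in state $S$, player $i$ pays
$$C_i(S)=\Big(\sum_{e\in S_i}c_e(n_e(S))^{p_i}\Big)^{1/p_i}.$$
A cost function is *linear* if $c_e(k)=a_ek+b_e$ with $a_e,b_e\ge0$. Throughout, $n$ and the $p_i$ are fixed, and the $p_i$ are rational.

Players randomize independently and minimize expected cost. A mixed profile is a *$\tau$-equilibrium* if every strategy in a player's support costs her at most $\tau$ more than a best response. Nash equilibria are the case $\tau=0$. We call $1$-equilibria *near-equilibria*.

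The promise problem **Edge Usage** receives a game and an edge $e^*$, and has to distinguish two cases:

- **Yes:** every near-equilibrium uses $e^*$ with probability at least $1/20$.
- **No:** no near-equilibrium uses $e^*$.

To solve it, it suffices to estimate the probability of $e^*$ in any one Nash equilibrium with error below $1/40$.

We write $[\cdot]$ for the indicator of a condition.

## 2 Existence of Equilibria with Small Support

We first treat the cases in which equilibria remain small.

**Theorem 1.** *Suppose that all $p_i$ are equal or that at most one exceeds $1$. Then there is a Nash equilibrium in which every player uses at most $m+1$ paths, and Edge Usage lies in $\Sigma_2^p$.*

*Proof.* For equal values there is a pure equilibrium [10, Proposition 1]. So let $p_i=1$ for all $i\neq1$.

Let $K_i$ be the convex hull of the incidence vectors of the paths of player $i$. Triangulate $K_i$ without adding vertices. Barycentric coordinates assign to each $x_i\in K_i$ a mixed strategy $\sigma_i(x_i)$ on at most $m+1$ paths. It has edge probabilities $x_i$ and depends continuously on $x_i$.

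Let $B_i(x)\subseteq K_i$ be the convex hull of the best responses to $(\sigma_j(x_j))_{j\ne i}$. Kakutani's theorem gives a point $x$ with $x_i\in B_i(x)$ for all $i$.

For $i\ne1$, the expected cost is linear in $x_i$ and depends on the opponents only through their edge probabilities. Since $x_i$ minimizes it over $K_i$, every path used by $\sigma_i(x_i)$ is a best response. By Carathéodory's theorem, $x_1$ is a mixture of at most $m+1$ best responses. Giving this mixture to player 1 changes nobody else's costs, so we obtain an equilibrium.

For Edge Usage, guess a profile that uses $e^*$, has supports of size at most $m+1$, and has probabilities of polynomial length. Check for all deviations that the gain, computed within $1/4$, is at most $1/2$. Only near-equilibria pass, and a sufficiently fine rounding of the equilibrium above does pass. ∎

## 3 Computation of Equilibria in Two-Player Games

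We now state our main results.

**Theorem 2.** *Let $n=2$ and $1<p_1<p_2$. Edge Usage is EXP-hard, even for acyclic networks with linear costs. In particular, for some $c>0$, no algorithm solves it in time $O(2^{\ell^c})$ on inputs of length $\ell$. Moreover, there are such games in which every near-equilibrium uses $2^{m^{\Omega(1)}}$ paths.*

**Theorem 3.** *For the same class of games, it is NEXP-hard to decide whether some Nash equilibrium uses a given edge.*

The reduction has three stages. The first expresses a computation by threshold gates.

A *threshold system* has a group of *cells* $G=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_r}$, where the $m_j$ are distinct primes given in unary. It has two disjoint sets of *gates* $I_1,I_2$ and an output gate $g^*\in I_1$. Given values $z_g(x)\in[0,1]$ for all gates and cells, the activation of $g\in I_i$ at $x\in G$ is
$$f_g(x)=\theta_g(x)+\sum_{g'\in I_{3-i}}\mu_{gg'}\,z_{g'}(x+d_{gg'}).$$
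Here $\mu_{gg'}\in\mathbb Z$ and $d_{gg'}\in G$. The bias $\theta_g:G\to\mathbb Z$ is given by a decision diagram that reads $x_1,\dots,x_r$ in order.

We call $z$ a *solution* if $f_g(x)\ge1$ implies $z_g(x)=1$ and $f_g(x)\le-1$ implies $z_g(x)=0$. A solution is *strict* if $|f_g(x)|\ge1$ for all $g$ and $x$. It *accepts* if $f_{g^*}\ge1$ on at least half of the cells, and it *rejects* if $f_{g^*}\le-1$ on all cells.

**Lemma 4.** *For every $\mathcal L\in\mathrm{NEXP}$, a word $w$ can be mapped in polynomial time to a threshold system with $|G|\ge2^{|w|}$ such that every solution rejects if $w\notin\mathcal L$, and some strict solution accepts if $w\in\mathcal L$. For $\mathcal L\in\mathrm{EXP}$, one can also ensure that every solution accepts if $w\in\mathcal L$.*

The proof encodes a computation tableau and is given in Appendix A.1.

The second stage uses an auxiliary two-player game. Let $D_1,D_2$ be layered acyclic graphs with equally many layers, each with one source and one sink. Parallel edges are allowed. In a *root game*, player $i$ chooses a source–sink path in $D_i$. If the two paths have edges $e_j$ and $e'_j$ in layer $j$, she pays
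$$\Big(1+\sum_j\beta_i(e_j,e'_j)\Big)^{1/p_i}.$$
The tables $\beta_1,\beta_2$ can be chosen independently of each other. A *$\tau$-perturbation* is a game with the same strategies whose costs differ from these by at most $\tau$.

**Lemma 5.** *Let $p_1,p_2>1$, not necessarily distinct. From a threshold system one can compute in polynomial time graphs $D_1,D_2$, an edge $e^*$ of $D_1$ and a rational $\varepsilon_0>0$ with the following property. Given a positive rational $\varepsilon\le\varepsilon_0$, one can compute in polynomial time tables with entries in $[-2\varepsilon,2\varepsilon]$ and a rational $\tau\in(0,1)$ such that in every $\tau$-perturbation of the root game:*

*(a) Every $\tau$-equilibrium has supports of size at least $|G|$ and determines a solution. It uses $e^*$ with probability at least $1/20$ if this solution accepts, and with probability $0$ if it rejects.*

*(b) Every strict solution is determined by some Nash equilibrium.*

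This is the main step, and we prove it in Section 4. The third stage realizes the two tables with common edge costs. It is the only stage that needs $p_1\ne p_2$.

*Proof of Theorems 2 and 3.* Write $p=p_1$ and $q=p_2$. Apply Lemmas 4 and 5, and let $M$ be the total number of edges of $D_1$ and $D_2$.

*The network.* For every pair of edges $e\in D_1$, $e'\in D_2$ in the same layer, create a *crossing*. This is a path of two edges that cost $1$ each at load one, and $\xi_1,\xi_2\in[1,2]$ at load two. These cost functions are linear.

Order the crossings within each layer. Replace every edge of $D_i$ by a path that visits its crossings in this order. Its pieces before, between and after the crossings are called *$i$-wires*. A $1$-wire is one edge of constant cost $\lambda$, and a $2$-wire is a path of $K$ edges of constant cost $1$. Since $p<q$, there are integers $K,\lambda=M^{O(1)}$ with
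$$7MK^{1/q}\le\lambda\le K^{1/p}/(7M).$$
The resulting network is acyclic. Player $i$ keeps the terminals of $D_i$.

*Unintended paths.* The paths of player $i$ without foreign wires correspond exactly to the paths of $D_i$. We call them *intended*. All her intended paths have the same number of crossings, at most $M$, and the same number of wires, at most $2M$.

Player 1 pays at most $6M\lambda$ on an intended path and at least $K^{1/p}$ on any other. Player 2 pays at most $6MK^{1/q}$ on an intended path and at least $\lambda$ on any other. Hence, unintended paths are worse by at least $1$ in every state.

*The costs.* Two intended paths share exactly one crossing per layer. If all crossings have $\xi=\xi^0:=(4/3,5/3)$, then $C_i^{p_i}$ equals a constant $A_i$ with $1\le A_i\le M^{O(1)}$. The map
$$\Xi(\xi)=(\xi_1^p+\xi_2^p,\ \xi_1^q+\xi_2^q)$$
has Jacobian determinant $pq(\xi_1^{p-1}\xi_2^{q-1}-\xi_2^{p-1}\xi_1^{q-1})$, which is non-zero at $\xi^0$. The $A_i$ do not depend on $\varepsilon$. For small $\varepsilon$ we can therefore give the crossing of $e$ and $e'$ a value $\xi$ near $\xi^0$ with
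$$\Xi(\xi)=\Xi(\xi^0)+\big(A_1\beta_1(e,e'),\,A_2\beta_2(e,e')\big).$$
Then $C_i/A_i^{1/p_i}$ is exactly the cost in the root game.

The contraction iteration from the inverse function theorem computes rational approximations of $\xi$ within $\tau/(2M)$ in polynomial time. With these values, the normalized costs on intended paths form a $\tau$-perturbation.

Finally, multiply all costs by an integer of at least $1/\tau$ that clears denominators, and distinguish a wire edge on the path that replaces $e^*$. Near-equilibria now use only intended paths and are $\tau$-equilibria of the perturbation. Conversely, Nash equilibria of the perturbation are Nash equilibria of the network game.

Lemmas 4 and 5(a) give EXP-hardness and the support bound. Together with Lemma 5(b), they give Theorem 3. The time bound follows from the deterministic time hierarchy theorem. ∎

## 4 Simulation of Threshold Systems

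In this section we prove Lemma 5. The tables contain only polynomially many numbers, yet they have to control exponentially many probabilities. We achieve this through the higher derivatives of the root.

Let $\psi_i(t)=1-(1-t)^{1/p_i}$. Since $p_i>1$,
$$\psi_i^{(k)}(0)=\frac1{p_i}\prod_{j=1}^{k-1}\Big(j-\frac1{p_i}\Big)>0\qquad\text{for all }k\ge1.\tag{1}$$

We write $O^*(t)$ for a quantity of absolute value at most $2^Pt$, where $P$ is polynomial in the size of the threshold system and independent of $\varepsilon$. Every smallness requirement on $\varepsilon$ below holds once $\varepsilon\le\varepsilon_0=2^{-P_0}$, for a sufficiently large polynomial $P_0$. We use the scales
$$\varepsilon_1=\varepsilon^2,\quad\varepsilon_2=\varepsilon_1^{r+2},\quad\varepsilon_3=\varepsilon_2^{2r+2},\quad\zeta=\varepsilon_3^{r+2},\quad\eta=\zeta^2,\quad\tau=\eta^2.$$
All of them have polynomial length.

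### 4.1 Construction

**Strategies.** For every gate $g\in I_i$ and $h\in\{0,\dots,r\}$, player $i$ receives the *roles* $\mathrm{gate}(g)$ and $\mathrm{check}(g,h)$. Her opponent receives $\mathrm{bias}(g)$ and $\mathrm{copy}(g,h)$.

Let $m_0$ be the least prime that exceeds all $m_j$ and twice the number of roles. Each player identifies her roles with distinct elements of $\mathbb Z_{m_0}$. The remaining elements are *reporters* for player 1 and idle for player 2. An *address* is an element $a=(\rho,x)$ of $\hat G=\mathbb Z_{m_0}\times G$. This group is cyclic with generator $\mathbf 1=(1,\dots,1)$.

A strategy consists of a *mode*, either *worker* or *partner*, and an address. A worker also chooses a sign $s\in\{-1,1\}$.

**Costs.** Player $i$ pays
$$\big((1+\varepsilon\chi_i)(1-\mathrm{score}_i)\big)^{1/p_i}=(1+\varepsilon\chi_i)^{1/p_i}\big(1-\psi_i(\mathrm{score}_i)\big),$$
where $\chi_1=[\text{the modes agree}]$ and $\chi_2=1-\chi_1$.

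To define the scores, let $J(a,a')=\sum_jm_j[a_j=a'_j]$, on either $G$ or $\hat G$, and let $H$ be the Hamming distance on $G$. Let $F$ bound $|\theta_g(x)|+\sum_{g'}|\mu_{gg'}|$ for all $g,x$, and put $R=4F+2$.

Two partners score $0$. If a worker at $a$ meets a partner at $a'$, the worker scores $\varepsilon_1J(a,a')$ and the partner scores $\varepsilon_1J(a+\mathbf 1,a')$. A worker $(\rho,x,s)$ who meets a worker $(\rho',x',s')$ scores $t+\eta sy$, according to the following table.

| $\rho$ | $\rho'$ | $t$ | $y$ |
|---|---|---|---|
| $\mathrm{check}(g,h)$ | $\mathrm{gate}(g')$ | $\varepsilon_3J(x+d_{gg'},x')$ | $\mu_{gg'}(1+s')/2$ |
| $\mathrm{check}(g,h)$ | $\mathrm{bias}(g)$ | $\varepsilon_3J(x,x')$ | $\theta_g(x')$ |
| $\mathrm{check}(g,h)$ | $\mathrm{copy}(g,h)$ | $\varepsilon_3J(x,x')$ | $-Rs'$ |
| $\mathrm{copy}(g,h)$ | $\mathrm{check}(g,h)$ | $\varepsilon_3J(x,x')$ | $s'$ |
| $\mathrm{gate}(g)$ | $\mathrm{copy}(g,h)$ | $h\varepsilon_2H(x,x')$ | $\alpha_hs'$ |

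A reporter's own score is defined like that of $\mathrm{gate}(g^*)$. In all remaining cases $t=y=0$.

The coefficients $\alpha_h$ of player $i$ are chosen such that
$$\alpha_h=O^*(\varepsilon_2^{-r}),\qquad\sum_{h=0}^r\alpha_h\psi_i'(h\varepsilon_2d)=[d=0]+O^*(\varepsilon_2)\quad\text{for }d=0,\dots,r.\tag{2}$$
To obtain them, write $\prod_{l=1}^r(1-d/l)=\sum_j\nu_jd^j$ and solve the rational Vandermonde system
$$\sum_h\alpha_hh^j=\frac{j!\,\nu_j}{\psi_i^{(j+1)}(0)\,\varepsilon_2^j}\qquad(j=0,\dots,r).$$
The inverse matrix has entries $O^*(1)$, which gives the bound on $\alpha_h$. Expanding $\psi_i'$ to order $r$ gives the second part of (2).

**The graphs.** A path in $D_i$ selects the mode and $\rho$ in layer $0$, the coordinate $x_j$ in layer $j$, and the sign, if any, in layer $r+1$. Vertices remember the mode and $\rho$. For $\mathrm{bias}(g)$ they also remember the state of the diagram for $\theta_g$.

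Each summand of a score is thus determined by the two edges of one layer, and so is $\chi_i$. Hence, we have defined a root game. Apart from the term $\varepsilon\chi_i$ in layer $0$, its table entries are $O^*(\varepsilon^2)$. We append a last layer with zero entries, in which player 1 uses $e^*$ exactly if she is a worker with a reporter role and sign $+1$.

### 4.2 A Stability Lemma

Consider real functions on $G$ or $\hat G$, with $\langle u,v\rangle=\mathbb E_a\,u(a)v(a)$ for uniform $a$ and the associated norm. The *degree* of a character is the number of coordinates on which it is non-trivial. Let $u_k$ be the projection of $u$ onto the characters of degree $k$, and let $u_{<k}=\sum_{j<k}u_j$.

A *kernel of scale* $\delta\le\varepsilon$ is an operator
$$(Tu)(a)=\mathbb E_{a'}\big[\phi(\delta J(a,a'))\,u(a')\big],\qquad\phi\in\{1+\psi_i,\ \psi_i'\}.$$
It is a symmetric convolution, so the characters are eigenvectors with real eigenvalues. On a character of degree $k$ the eigenvalue is
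$$\lambda_k\delta^k+O^*(\delta^{k+1}),\qquad\lambda_k=\phi^{(k)}(0).\tag{3}$$

To see this, expand $J(0,a)^l$ into products of the terms $m_j[a_j=0]$. A product that misses a non-trivial coordinate of the character is orthogonal to it. So all orders $l<k$ vanish. For $l=k$, exactly $k!$ products remain, and each contributes $1$.

By (1), $\lambda_k>0$, and both $\lambda_k$ and $1/\lambda_k$ are $O^*(1)$ for $k\le r+1$. In particular, $T$ is positive definite.

The two players have different kernels. By (3), however, these are almost proportional within each degree. This lets us compare their incentives one degree at a time.

**Lemma 6.** *Let $T,T'$ be kernels of scale $\delta$ on the same group, and let $U$ be a translation or the map $u\mapsto-u$. Let $C\ge1$ and $0\le\gamma'<\gamma\le1$, and suppose that $\|u\|$, $\|v\|$, $C$ and $1/(\gamma-\gamma')$ are $O^*(1)$. If $\|u_k+Uu_k\|\le2\gamma'\|u_k\|$ for all $k$ and*
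$$\begin{aligned}\langle u,Tv\rangle&\ge\max\{\gamma\langle v,Tv\rangle,\ \|Tv\|/C\}-O^*(\delta^{r+2}),\\ \langle v,T'Uu\rangle&\ge\max\{\gamma\langle u,T'u\rangle,\ \|T'u\|/C\}-O^*(\delta^{r+2}),\end{aligned}$$
*then all values of $u$ and $v$ are $O^*(\sqrt\delta)$.*

*Proof.* Put $b=(\gamma-\gamma')/2$. Let $k\le r+1$ and assume that $\|u_{<k}\|,\|v_{<k}\|\le b/C$, which holds for $k=0$.

Let $Q$ be the first maximum. The degrees below $k$ contribute at most $\|u_{<k}\|\,\|Tv\|\le bQ$ to $\langle u,Tv\rangle$. Applying (3) to the other degrees gives
$$(1-b)Q\le\lambda_k\delta^k\langle u_k,v_k\rangle+O^*(\delta^{k+1}).$$
Positive definiteness gives $Q\ge\gamma\lambda_k\delta^k\|v_k\|^2-O^*(\delta^{k+1})$. Since $(1-b)\gamma\ge\gamma'+b$, we obtain
$$\langle u_k,v_k\rangle\ge(\gamma'+b)\|v_k\|^2-O^*(\delta).$$
The map $U$ is an isometry that preserves degrees and commutes with $T'$. So the same argument yields
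$$\langle Uu_k,v_k\rangle\ge(\gamma'+b)\|u_k\|^2-O^*(\delta).$$

The left-hand sides sum to at most $2\gamma'\|u_k\|\|v_k\|\le\gamma'(\|u_k\|^2+\|v_k\|^2)$. Hence,
$$\|u_k\|^2+\|v_k\|^2=O^*(\delta).$$
The hidden factor is uniform in $k$, because earlier degrees entered only through the bound $b/C$. For small $\varepsilon$, the assumption therefore carries over to $k+1$. Summing over all degrees and using $|\hat G|=O^*(1)$ proves the claim. ∎

### 4.3 Proof of Lemma 5

A $\tau$-equilibrium of a $\tau$-perturbation is a $3\tau$-equilibrium of the root game. Fix such a profile.

**Step 1: Both modes are used.** All scores are $O^*(\varepsilon^2)$, so the modes form a matching pennies game with stakes of order $\varepsilon$. If a player used one mode with probability above $2/3$, her opponent would use only the best reply to it. The first player would then use only her other mode, a contradiction. Thus every mode has probability at least $1/3$.

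**Step 2: Addresses are almost uniform.** Let $1+u$ be the density on $\hat G$ of one player's address, given that she is a worker. Let $1+v$ be that of her opponent, given that the opponent is a partner. Both $u$ and $v$ have mean zero. Let $T,T'$ be their respective kernels of scale $\varepsilon_1$ with $\phi=1+\psi_i$, and let $Uu(a)=u(a-\mathbf1)$.

Scores between workers are $O^*(\varepsilon_2)$. By Step 1, every worker address in the support therefore maximizes $Tv$ up to $O^*(\varepsilon_2)$. Since $Tv$ has mean zero,
$$\langle u,Tv\rangle=\langle1+u,Tv\rangle\ge\max Tv-O^*(\varepsilon_1^{r+2}).$$
For the same reason,
$$\max Tv\ge\langle1+v,Tv\rangle=\langle v,Tv\rangle\qquad\text{and}\qquad\max Tv\ge\|Tv\|/|\hat G|.$$
The partner nearly maximizes $T'Uu$, which gives the corresponding bounds on $\langle v,T'Uu\rangle$.

Because $\mathbf1$ generates $\hat G$, the eigenvalues of $U$ on non-constant characters are $|\hat G|$-th roots of unity other than $1$. So Lemma 6 applies with $C=|\hat G|$, $\gamma=1$ and $\gamma'=\cos(\pi/|\hat G|)$. For both players, the density $\omega_\rho(x)$ of the worker address $(\rho,x)$ satisfies
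$$\omega_\rho(x)=1+O^*(\varepsilon)\in[3/5,\,2].\tag{4}$$
This proves the support bound.

**Step 3: The choice of signs.** Let $\sigma_\rho(x)$ be $\omega_\rho(x)$ times the expected sign of a worker at $(\rho,x)$. Let $z_g(x)$ be the probability that a worker at $(\mathrm{gate}(g),x)$ chooses $+1$. This $z$ will be the solution. Define
$$\tilde f_g(x)=\omega_{\mathrm{bias}(g)}(x)\,\theta_g(x)+\sum_{g'}\mu_{gg'}\,(\omega_{\mathrm{gate}(g')}z_{g'})(x+d_{gg'}).$$
By (4), $|\tilde f_g|\le2F$ and $\tilde f_g=f_g+O^*(\varepsilon)$.

Signs matter only between workers, and
$$\psi_i(t+\eta y)-\psi_i(t-\eta y)=2\eta y\psi_i'(t)+O^*(\eta^2\varepsilon_2^{-2r}).$$
Hence, a worker at $(\rho,x)$ who chooses $+1$ instead of $-1$ saves
$$\kappa\eta\big(\Delta_\rho(x)+O^*(\eta\varepsilon_2^{-2r})\big),\qquad\frac2{3m_0}\le\kappa\le\frac4{m_0},$$
where $\Delta_\rho$ is read off from the table. For $g\in I_i$, let $T,T'$ now be the kernels on $G$ of scale $\varepsilon_3$ with $\phi=\psi_i'$ and $\phi=\psi_{3-i}'$. Then
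$$\begin{aligned}\Delta_{\mathrm{check}(g,h)}&=T\big(\tilde f_g-R\sigma_{\mathrm{copy}(g,h)}\big),\\ \Delta_{\mathrm{copy}(g,h)}&=T'\sigma_{\mathrm{check}(g,h)},\\ \Delta_{\mathrm{gate}(g)}(x)&=\sum_h\alpha_h\,\mathbb E_{x'}\big[\psi_i'(h\varepsilon_2H(x,x'))\,\sigma_{\mathrm{copy}(g,h)}(x')\big].\end{aligned}$$
If $|\Delta_\rho(x)|>\zeta$, the costs of the two signs differ by at least $\eta\zeta/(3m_0)>3\tau$. In that case only the sign of $\Delta_\rho(x)$ is played at $(\rho,x)$.

**Step 4: Copies are accurate.** Fix $g$ and $h$, and put
$$u=\sigma_{\mathrm{check}(g,h)},\qquad v=\tilde f_g-R\sigma_{\mathrm{copy}(g,h)}.$$
Then $|u|\le2$ and $|v|\le3R$.

If $T'u(x)>\zeta$, the copy at $x$ plays $+1$, so $v(x)\le2F-R/2=-1$. If $T'u(x)<-\zeta$, then likewise $v(x)\ge1$. If $|Tv(x)|>\zeta$, then $u(x)$ has the sign of $Tv(x)$ and $|u(x)|\ge1/2$. Therefore, pointwise,
$$u\cdot Tv\ge\tfrac12|Tv|-3\zeta,\qquad-v\cdot T'u\ge|T'u|-4R\zeta.$$

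Average over $G$, and use $\mathbb E|Tv|\ge\|Tv\|/|G|$ and $\langle v,Tv\rangle\le3R\|Tv\|$, together with their analogues for $u$. This gives the hypotheses of Lemma 6 with $Uu=-u$, $C=2|G|$, $\gamma=1/(6R|G|)$ and $\gamma'=0$. Consequently, for every $h$,
$$\sigma_{\mathrm{copy}(g,h)}=\tilde f_g/R+O^*(\varepsilon_2^{r+1}).\tag{5}$$

**Step 5: Gates are correct.** The function $\tilde f_g$ in (5) does not depend on $h$. Inserting (5) into $\Delta_{\mathrm{gate}(g)}$ and applying (2) gives
$$\Delta_{\mathrm{gate}(g)}(x)=\frac{\tilde f_g(x)}{R|G|}+O^*(\varepsilon_2)=\frac{f_g(x)}{R|G|}+O^*(\varepsilon).\tag{6}$$
Whenever $|f_g(x)|\ge1$, this has the sign of $f_g(x)$ and exceeds $\zeta$ in absolute value. By Step 3, $z$ is a solution.

Reporters obey (6) with $g=g^*$. If $z$ rejects, they all play $-1$. If $z$ accepts, Step 1 and (4) show that $e^*$ is used with probability at least $\frac13\cdot\frac12\cdot\frac12\cdot\frac35=\frac1{20}$. This proves (a).

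For (b), take a strict solution. Delete all strategies of gate workers and reporters whose sign contradicts it, and take a Nash equilibrium of the remaining perturbed game. Steps 1, 2 and 4 only need deviations that change the mode, the address, or the sign of a check or copy. These are still available. Hence, (6) holds for the given solution. By Step 3, every deleted strategy is worse than the retained strategy with the opposite sign. So the profile is a Nash equilibrium of the full perturbed game. ∎

## 5 General Aggregation Values

Theorems 1 and 2 leave one situation open: several non-additive players share the same norm, and at least one player is additive. Here the additive player can act as a coin that decides which of two other players notices their common edges.

**Theorem 7.** *For aggregation values $(q,q,1)$ with $q>1$, the conclusions of Theorem 2 hold for acyclic networks with non-decreasing cost functions.*

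The proof is given in Appendix A.2. It completes the classification.

**Corollary 8.** *Fix rational $p_1,\dots,p_n\ge1$ and allow all non-decreasing cost functions. If all values are equal or at most one exceeds $1$, every game has an equilibrium with at most $m+1$ paths per player, and Edge Usage lies in $\Sigma_2^p$. Otherwise, there are games in which every equilibrium uses $2^{m^{\Omega(1)}}$ paths, and Edge Usage is EXP-hard.*

*Proof.* The first case is Theorem 1. In the second, there are two players with distinct values above $1$, or three players with values $(q,q,1)$ and $q>1$. Apply Theorem 2 or 7 and give every further player an isolated edge. ∎

## 6 Conclusion

For fixed rational aggregation values, small mixed equilibria are guaranteed only when all players share one norm or all but one are additive. In every other case, finding equilibria to high precision provably takes superpolynomial time. Our results do not cover the value $p=\infty$, and Theorem 7 uses non-linear costs. It would also be interesting to determine the complexity of correlated equilibria, since our proofs rely on independent randomization.

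## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 4

First let $\mathcal L\in\mathrm{EXP}$. Take a one-tape machine that decides $w$ within $2^{k-1}$ steps, where $k>|w|$ is polynomial in $|w|$. Let $W$ be the product of the first $k$ primes and $W'\ge4W$ the product of the next $k+2$. By the Chinese remainder theorem, these primes define a group $G\cong\mathbb Z_{W'}\times\mathbb Z_W$. We read a cell $x=(t,l)$ as a time and a tape position.

Encode the machine by a local rule $\Phi:\Theta^3\to\Theta$ on a ring of $W$ positions. Let an accepting head turn into a symbol $\top$, which persists and spreads to both neighbors in each step. If the machine accepts, at least half of the cells hold $\top$. Otherwise none does.

Let $\iota_\alpha(x)$ indicate that $t=0$ and that $\alpha$ is the initial symbol at position $l$. This depends only on whether $t=0$ and on which of $O(|w|+1)$ special positions, if any, equals $l$. So it has a decision diagram of polynomial size in the prime coordinates.

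The set $I_1$ contains the gates $\mathrm{sym}(\alpha,j)$ for $\alpha\in\Theta$ and $j\in\{-1,0,1\}$. The set $I_2$ contains $\mathrm{init}(\alpha)$ and $\mathrm{and}(\bar\alpha)$ for $\bar\alpha=(\alpha_{-1},\alpha_0,\alpha_1)\in\Theta^3$. Their activations are
$$\begin{aligned}f_{\mathrm{init}(\alpha)}(x)&=2\iota_\alpha(x)-1,\\ f_{\mathrm{and}(\bar\alpha)}(t,l)&=2\sum_{j=-1}^1z_{\mathrm{sym}(\alpha_j,j)}(t-1,l+j)-5-2[t=0],\\ f_{\mathrm{sym}(\alpha,j)}(x)&=2z_{\mathrm{init}(\alpha)}(x)+2\sum_{\bar\alpha:\,\Phi(\bar\alpha)=\alpha}z_{\mathrm{and}(\bar\alpha)}(x)-1.\end{aligned}$$
In every solution, the and-gates vanish at time $0$. By induction on $t$, all activations have absolute value at least $1$, and $z_{\mathrm{sym}(\alpha,j)}(x)=1$ exactly if cell $x$ holds $\alpha$. Conversely, the computation defines such a solution. We take $g^*=\mathrm{sym}(\top,0)$.

For $\mathcal L\in\mathrm{NEXP}$, use a verifier with a read-only witness bit at every tape position, and let $\iota_\alpha$ ignore this bit. Add gates $g_1\in I_1$ and $g_2\in I_2$ with
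$$f_{g_i}(x)=20z_{g_{3-i}}(x)-10.$$
If $z_{g_1}(x)\ge0.55$, both gates equal $1$ at $x$. If $z_{g_1}(x)\le0.45$, both equal $0$. Thus $z_{g_1}(x)\in\{0,1\}\cup(0.45,0.55)$.

Add to $f_{\mathrm{init}(\alpha)}$ the term $6(z_{g_1}(x)-1)$ if $\alpha$ has witness bit $1$, and $-6z_{g_1}(x)$ if it has witness bit $0$. This activation is now $1$ if $\iota_\alpha(x)=1$ and $z_{g_1}(x)$ equals that bit. Otherwise it is at most $-1$.

Given a solution, round the values $z_{g_1}(0,l)$ to a witness. By induction on $t$, all gates other than $g_1,g_2$ have activations of absolute value at least $1$, and a symbol gate equals $1$ only if the run on this witness has that symbol in that cell. Hence, every solution rejects if $w\notin\mathcal L$. If $w\in\mathcal L$, an accepted witness and its run define a strict accepting solution. ∎

### A.2 Proof of Theorem 7

Apply Lemmas 4 and 5 with $p_1=p_2=q$. Player 3 is additive. An edge of *height* $h$ costs $0$ at load one and $h$ at higher loads.

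**Lower part.** Join $D_1$ and $D_2$ by crossings and wires as in Section 3, with two changes.

- Each pair of edges in a layer has two separate crossings, a $1$-crossing and a $2$-crossing. Each is a single edge that is free at loads one and two and costs some $\xi\in[0,2]$ at load three.
- An $i$-wire consists of $K$ edges of constant cost $1$, a *guard* edge of height $L_i$, and another $K$ edges of cost $1$.

Here $L_j=(10M)^j\lceil K^{1/q}\rceil$, where $M$ now counts all wires and crossings. Since $q>1$, we can choose $K=M^{O(1)}$ with $K\ge L_4$.

For $i=1,2$, add a path called *line $i$*. It starts at the source of $D_{3-i}$, visits all $i$-crossings and all guards of $(3-i)$-wires in a fixed topological order, and ends at $t_3$. Its new connecting edges have constant cost $L_3$. Let $Z$ be the sum of the largest costs of all edges so far.

**Upper part.** Fix positive rationals $a,b,c$ with $(a^q+2)^{1/q}<b<c<2$, and let $B$ be large. Add vertices $s_1,s_2,s_3,v,v',v''$ and the following edges:

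- an edge of height $bB$ from $v$ to the source of $D_1$;
- an edge of height $cB$ from $s_2$ to the source of $D_2$;
- a path from $v'$ to $v''$ of two edges of height $B$;
- an edge $(s_1,v')$ of constant cost $aB$;
- free edges $(s_1,v)$, $(s_3,s_2)$, $(s_3,v')$, $(v'',v)$ and $(v'',t_1)$.

The sinks $t_1,t_2$ are those of $D_1,D_2$. The network is acyclic. We analyze its $\tau'$-equilibria, for a small $\tau'$ chosen below.

**The coin.** We speak of *outcome 1* if player 3 passes through $s_2$, and of *outcome 2* if she passes through $v',v'',v$. Player 1 can *enter* along $(s_1,v)$ or *bypass* the lower part along $s_1,v',v'',t_1$. Reaching $v$ through $v'$ is always worse than entering directly, by $\Omega(B)$.

Up to an additive $Z$, the costs of players 1 and 3 are $B$ times the following values.

| | outcome 1 | outcome 2 |
|---|---|---|
| enter | $(0,\ c)$ | $(b,\ b)$ |
| bypass | $(a,\ c)$ | $\big((a^q+2)^{1/q},\ 2\big)$ |

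The strict best responses form a cycle. As in Step 1 of Section 4.3, each option of either player therefore has probability at least a constant $\vartheta>0$, once $B/Z$ is large enough.

Put $\tau'=\vartheta^2\tau/2$, and choose $B$ of polynomial length such that also $Z^q/B^{q-1}\le\tau'$. For $X\ge B$ we have
$$(X^q+Z^q)^{1/q}-X\le Z^q/B^{q-1}.$$
Hence, for $i=1,2$, the cost of player $i$ in outcome $3-i$ varies by at most $\tau'$ over her routes through the lower part.

**Unintended paths.** In the lower part, player 3 pays at most $3ML_3\le K/2$ on her line. Every other continuation contains $K$ edges of cost $1$. So she follows line $i$ in outcome $i$.

In outcome 1, player 1 pays at most $M(2L_0+L_1)\le L_2/2$ on an intended path. Any other path through the lower part contains a connecting edge of a line or the guard of a $2$-wire, and costs at least $L_2$. Since $\vartheta L_2/2>2\tau'$, she uses no such path.

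Consequently, in outcome 2, player 2 pays at most $2ML_0\le L_1/2$ on an intended path and at least $L_1$ on any other. So she also uses only intended paths.

**The costs.** Let $A_i$ be the number of layers plus the number of edges of constant cost $1$ on an intended path of player $i$. Give the $i$-crossing of $e,e'$ the value
$$\xi=(1+A_i\beta_i(e,e'))^{1/q},$$
which lies in $[0,2]$ for small $\varepsilon$.

If player 1 enters and the outcome is $i$, then player $i$ pays exactly $A_i^{1/q}$ times her cost in the root game. If player 1 bypasses and the outcome is 2, all intended paths cost player 2 the same. Rounding the values $\xi$ as in Section 3 replaces the root game by a $\tau$-perturbation.

Now condition the strategy of player 1 on entering. By independence, she and player 2 play an equilibrium of this perturbation with error at most $2\tau'/\vartheta^2=\tau$. Scale all costs to integers by a factor of at least $1/\tau'$, and distinguish a wire edge that is not a guard on the path replacing $e^*$. Lemmas 4 and 5(a) give the theorem. ∎
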